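\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}

\title{Counting the Minibatch Noise:\\ How Private is Private SGD on a Given Dataset?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard analysis of Differentially Private SGD ignores the noise that comes from sampling the other records into a minibatch. We determine how much this noise protects a given record in a given dataset, for the unmodified algorithm with Poisson sampling at rate at most $1/2$. The loss, the data and the dimension are arbitrary, and the attacker knows every record and sees every update. As the batch size $B$ grows, there is a sharp threshold at noise multiplier $\sqrt{\ln B}/(2\pi)$. Above it, minibatch noise is asymptotically worth exactly as much as Gaussian noise with the same covariance, a record's leakage is given by the ridge leverage of its gradients, and an explicit attack is optimal. Below it, the formula can fail completely. For noise multipliers of at least $0.8$ and $B\le10^7$, the formula gives the KL leakage up to an absolute constant. The proof rests on a dimension-free converse to the Cram\'er--Rao inequality for noisy random subset sums. For linear losses we also obtain the asymptotically exact privacy of the final model, including the effects of initialization and the clipping norm.
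\end{abstract}

\section{Introduction}

Differentially private stochastic gradient descent (DP-SGD)~\cite{ACG16} is the usual way to train a model with differential privacy~\cite{DMNS06}. Each of its steps samples a minibatch, sums the clipped gradients, and adds Gaussian noise. Three sources of randomness stand between an attacker and a target record: the added noise, whether the target was sampled, and which other records were sampled. Privacy accountants use the first two and reveal the third to the attacker. This loses nothing on a worst-case dataset, where all other gradients vanish. On other datasets the discarded noise can be much larger than the noise that is counted.

Jagielski, Ullman and Oprea~\cite{JUO20} asked whether DP-SGD is more private on realistic data than its analysis says, and studied the question with poisoning attacks. Their attack is built on the idea that the variance of the other gradients masks a poisoning point, so the point should lie in the direction of least variance. It performed far better than membership inference on ordinary records. An attack gives only a lower bound, however. It cannot tell us whether the masking is real, or whether a better attacker could undo it.

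There are good reasons to suspect that it can be undone. An attacker who knows the dataset knows every gradient, and faces a noisy subset-sum problem that it may be able to solve in part. Nor can we appeal to a central limit theorem for the update, since in high dimension its law can be nearly singular to the Gaussian law with the same mean and covariance. We show that the masking is nevertheless real, on every dataset, once a small amount of Gaussian noise is present.

\subsection{Our Contributions}

\mypar{The Privacy of a Record in a Dataset.}
Let $q\le1/2$ be the sampling rate, $\sigma\ge1/2$ the noise multiplier, and $B=qn$ the expected batch size. At step $t$, let $g_t$ be the clipped gradient of the target and $g_{t,1},\dots,g_{t,n}$ those of the other records, in units of the clipping norm. The leakage from the sequence of updates is governed by
\[
V=q^2\sum_{t=1}^T g_t^\top\Big(\sigma^2I+q(1-q)\sum_{i=1}^n g_{t,i}g_{t,i}^\top\Big)^{-1}g_t .
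\]
The accuracy of this formula depends only on
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\sigma,B)=\sqrt{1+\frac1{4\sigma^2}+\frac1{10\sigma^4}}+\omega(\sigma)\sqrt B,
\qquad \omega(\sigma)=32\sigma\, e^{1/(2\sigma^2)-2\pi^2\sigma^2}.
\end{equation}
If $\kappa\le2$, the KL divergence between training with and without the target is $\Theta(\E V)$. If $\kappa\to1$, it is $(\frac12+o(1))\E V$. If in addition $V\to\mu^2$ in probability, the optimal trade-off between false positives and false negatives converges to that of $\N(0,1)$ against $\N(\mu,1)$, and an explicit attack attains it. We also give a non-asymptotic $(\eps,\delta)$ bound (Theorem~\ref{thm:main}). None of this needs convexity, smoothness, random data, or a bound on the dimension.

\mypar{A Converse to the Cram\'er--Rao Inequality.}
Our main tool is that the Fisher information matrix $J$ of one noisy update, with respect to translations, and its covariance $\Gamma$ satisfy
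\[
\Gamma^{-1}\preceq J\preceq\kappa^2\,\Gamma^{-1}
\]
(Theorem~\ref{thm:fisher}). A Gaussian vector has $J=\Gamma^{-1}$. Here $\kappa\le1.17$ whenever $\sigma\ge1$ and $B\le10^9$.

\mypar{A Sharp Noise Threshold.}
Fix $\zeta\in(0,1)$ and let $B\to\infty$. If $\sigma\ge(1+\zeta)\sqrt{\ln B}/(2\pi)$, then $\kappa\to1$. If $\sigma\le(1-\zeta)\sqrt{\ln B}/(2\pi)$, there are instances with $V\to0$ on which an attack succeeds with probability tending to one (Theorem~\ref{thm:threshold}). The threshold grows slowly: the expression is about $0.6$ at $B=10^6$.

\mypar{What an Audit Measures.}
When $\kappa\le2$, the average KL leakage over the records of \emph{any} dataset is $O(qTd/n)$, where $qT$ is the number of epochs and $d$ the number of parameters. The bound becomes tight when $d$ is replaced by an effective dimension of the gradients. For $d\ge B/\sigma^2$, a gradient placed in the direction of least variance instead has leakage $\Theta(q^2T/\sigma^2)$ (Corollary~\ref{cor:records}). For linear losses we also find the asymptotically exact privacy of the final model (Theorem~\ref{thm:final}). That formula includes the initialization and the clipping norm, whose role was left open in~\cite{JUO20}.

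\mypar{Scope.}
Our results concern adding one record to a specified dataset. They hold against all attackers, but they do not lower the worst-case $\eps$ of DP-SGD, and $V$ is itself a function of private data. For general losses our upper bounds on leakage apply to the final model, while the matching attacks use the updates. The constant $\kappa$ is explicit, but our non-asymptotic privacy bounds also contain a large absolute constant that we have not optimized.

\subsection{Related Work}

\mypar{DP-SGD and Auditing.}
The usual analyses compose subsampled Gaussian mechanisms~\cite{ACG16,MTZ19}, and have a Gaussian limit over many steps~\cite{DRS22,BDLS20}. Audits following~\cite{JUO20} match these analyses when the attacker inserts gradients and sees the updates~\cite{NST21,NHS23}. The gap between provable and auditable privacy remains an active subject~\cite{MBZ26}. For the final model, Annamalai~\cite{Ann24} constructs a loss for which composition is tight. Steinke et al.~\cite{SNG25} compute the worst-case privacy for linear losses by revealing which other records were sampled, and observe that gradient attacks fall short of this value on natural data. Theorem~\ref{thm:final} gives the corresponding asymptotic value for each dataset.

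\mypar{Per-Instance Privacy.}
Wang~\cite{Wan19} defined per-instance differential privacy and related it to leverage scores in private linear regression. For DP-SGD, the closest rigorous results are the individual accountants of~\cite{FZ21,YKK23} and the analysis of Thudi et al.~\cite{TJM24}. These gain when a record changes the update by little. Our bound also gains when every gradient has full norm. For isotropic unit gradients, it improves on accounting by gradient norm by a factor of order $1+B/(\sigma^2d)$.

\mypar{The Intrinsic Noise of SGD.}
Hyland and Tople~\cite{HT19} studied the privacy of SGD's own randomness empirically, using a Gaussian model. Mahalanobis distances and covariance-corrected attacks appear in~\cite{MSS23,LPK23,AB24}. Those works treat the other gradients as random draws unknown to the attacker and rely on Gaussian approximations. The form of our formula and of our attack is therefore not new. Our contribution is to prove that they are correct for fixed, known data in any dimension, and to find the noise level at which this stops being true.

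\mypar{Fisher Information and Smoothing.}
Bounding Fisher information by writing the score as a conditional expectation is a classical method~\cite{Sta59,JB04}, and discrete integration by parts is standard in Stein's method. Fisher information was used to measure leakage in~\cite{HGM21}. The factor $e^{-2\pi^2\sigma^2}$ is familiar from the smoothing of lattices~\cite{MR07}, and the same Fourier obstruction arises in limit theorems for smoothed Bernoulli sums~\cite{BM20}. We know of no earlier dimension-free bound like Theorem~\ref{thm:fisher}.

\section{Measuring Privacy on a Given Dataset}

\subsection{Background}

Fix a dataset $D$ of $n$ records, a target $z$, and $q\in(0,1/2]$. Write $v=q(1-q)$ and $B=qn$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_m$ for the $L^m$ norm of a random variable, and $\varphi,\Phi$ for the standard normal density and distribution function. The letter $K$ denotes a sufficiently large absolute constant, which may change from line to line.

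\mypar{DP-SGD.}
We divide gradients by the clipping norm, so clipped gradients lie in the unit ball of $\R^d$. On $D$, step $t$ releases
\[
X_t=\sum_{i=1}^n b_{t,i}\,g_{t,i}+\sigma Z_t ,
\]
where the $b_{t,i}\sim\mathrm{Bernoulli}(q)$ and $Z_t\sim\N(0,I)$ are fresh, independent and secret. On $D\cup\{z\}$ there is a further term $b_tg_t$, with $b_t\sim\mathrm{Bernoulli}(q)$. The vectors $g_t,g_{t,i}$ may be any measurable functions of the history $(\theta_0,X_1,\dots,X_{t-1})$, the same functions for both datasets. The initialization $\theta_0$ is independent of the data. This covers the update $\theta_t=\theta_{t-1}-\gamma X_t$ with a public constant $\gamma$, as well as momentum, adaptive optimizers, and target gradients chosen by an auditor.

\mypar{Privacy.}
Let $P$ and $Q$ be the laws of the transcript $(\theta_0,X_1,\dots,X_T)$ on $D$ and on $D\cup\{z\}$. They are \emph{$(\eps,\delta)$-indistinguishable} if $Q(\mathcal O)\le e^\eps P(\mathcal O)+\delta$ and $P(\mathcal O)\le e^\eps Q(\mathcal O)+\delta$ for every event $\mathcal O$. The \emph{optimal power at level $\alpha$} is the largest $\E_Qf$ over tests $f$ with values in $[0,1]$ and $\E_Pf\le\alpha$.

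\subsection{The Leverage Formula}

We begin with a single update. The number $\kappa$ is defined in~\eqref{eq:kappa}.

\begin{theorem}\label{thm:fisher}
Let $\sigma\ge1/2$ and let $g_1,\dots,g_n$ lie in the unit ball of $\R^d$. Let $X=\sum_ib_ig_i+\sigma Z$, with independent $b_i\sim\mathrm{Bernoulli}(q)$ and $Z\sim\N(0,I)$. Write $\rho$ for its density and $\Gamma=\sigma^2I+v\sum_ig_ig_i^\top$ for its covariance. For $g\in\R^d$, put $h=g^\top\Gamma^{-1}g$ and let $S=-\ip{g}{\nabla\ln\rho(X)}$ be the score in direction $g$. Then
\[
h\le\E S^2\le\kappa^2h,\qquad\text{and}\qquad \|S\|_m\le K\kappa\,m^{3/2}\sqrt h\quad\text{for all }m\ge2 .
\]
\end{theorem}

Algorithm~\ref{alg:audit} computes the leverage $h$ at every step, together with an attack statistic $M$. Note that $h_t$ is determined before step $t$, and that $h_t\le\sigma^{-2}$.

\begin{algorithm}[H]
\DontPrintSemicolon
\KwData{Dataset $D$, target $z$, transcript $(\theta_0,X_1,\dots,X_T)$}
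\For{$t\in[T]$}{
Recompute $g_t$ and $g_{t,1},\dots,g_{t,n}$ from the history\;
$\Gamma_t=\sigma^2I+v\sum_ig_{t,i}g_{t,i}^\top$\;
$h_t=g_t^\top\Gamma_t^{-1}g_t$\;
$\ell_t=g_t^\top\Gamma_t^{-1}\big(X_t-q\sum_ig_{t,i}\big)$\;
}
\Return $V=q^2\sum_th_t$ and $M=q\sum_t\ell_t$
\caption{The Leverage Audit}\label{alg:audit}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\sigma\ge1/2$ and $0<q\le1/2$.
\begin{enumerate}
\item[(a)] For every dataset and target,
\[
\frac{q^2}2\,\E_Q\sum_t\frac{h_t}{1+K\kappa^3\sqrt{h_t}}\ \le\ \KL(Q\|P)\ \le\ \frac{q^2}2\,\E_Q\sum_th_t\big(\kappa^2+K\kappa^3\sqrt{h_t}\big).
\]
\item[(b)] Let $\delta\in(0,1)$, and suppose that the event $\{V\le\mu^2,\ \max_th_t\le h_*\}$ has probability at least $1-\delta$ under both $P$ and $Q$. Put
\[
\nu^2=\big(\kappa^2+K\kappa^3\sqrt{h_*}\big)\mu^2,\qquad
\beta=q\Big(\exp\big(K\kappa\sqrt{h_*}\,\ln^{3/2}(eT/\delta)\big)-1\Big).
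\]
If $\beta\le1/2$, then for every $\lambda>0$ the laws $P,Q$ are $(\eps,3\delta)$-indistinguishable with
\[
\eps=\frac{\lambda+1}2\,e^{2\beta(\lambda+2)}\,\nu^2+\frac{\ln(1/\delta)}\lambda .
\]
\item[(c)] Take any sequence of instances with $\kappa\to1$. All parameters, the loss and the data may vary. If $V$ is bounded in $P$-probability, then
\[
\ln\frac{dQ}{dP}=M-\frac V2+o_P(1).
\]
If $V\to\mu^2\in(0,\infty)$ in $P$-probability, the optimal power at each level $\alpha\in(0,1)$ tends to $\Phi(\Phi^{-1}(\alpha)+\mu)$, and thresholding $M$ attains this limit.
\end{enumerate}
\end{theorem}

Since $h_t\le\sigma^{-2}\le4$, part (a) gives $\KL(Q\|P)=\Theta(\E_QV)$ when $\kappa\le2$. This condition holds, for example, if $\sigma\ge0.8$ and $B\le10^7$. If $\kappa\to1$ then $\sigma\to\infty$, and the two sides of (a) agree to a factor $1+o(1)$. Apart from the factor $e^{2\beta(\lambda+2)}$, the expression in (b) is the usual moments bound for a Gaussian mechanism whose sensitivity is $\nu$ standard deviations.

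\section{Minibatch Noise as Gaussian Noise}

\subsection{Trading a Derivative for a Sampling Bit}

If each $b_i$ were a smooth random variable, we could hide a translation of $X$ by writing it as a combination of the $g_i$ and translating every $b_i$ slightly. Bits cannot be translated. We could smooth them by giving each record an independent share of the Gaussian noise, but there is too little to share exactly when the minibatch noise dominates.

We let every record use \emph{all} of the Gaussian noise in its direction. The next lemma represents a derivative along one record's gradient by the centered bit $b_i-q$ times a function of the Gaussian noise, up to a tiny error. Terms of this form are uncorrelated across records, however strongly their Gaussian factors are correlated.

\begin{lemma}\label{lem:one}
Let $s\ge1/2$, and let $Y=b+s\xi$ with independent $b\sim\mathrm{Bernoulli}(q)$ and $\xi\sim\N(0,1)$. There are functions $\psi,\chi:\R\to\R$ such that every $f\in C_c^\infty(\R)$ satisfies
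\begin{equation}\label{eq:ibp}
\E f'(Y)=\E\Big[f(Y)\Big(\frac{b-q}{v}\,\psi(\xi)+\chi(Y)\Big)\Big],
\end{equation}
and
\[
\E\psi(\xi)^2\le1+\frac1{4s^2}+\frac1{10s^4},\qquad|\psi(x)|\le3+2|x|,\qquad|\chi(y)|\le\omega(s).
\]
\end{lemma}

\begin{proof}
Let $\varphi_s$ be the density of $s\xi$, so that $Y$ has density $p(y)=(1-q)\varphi_s(y)+q\varphi_s(y-1)$. We look for $\psi$ in the form $\psi(x)=F(sx)/\varphi_s(sx)$. Then
\[
\E\Big[f(Y)\frac{b-q}v\psi(\xi)\Big]=\int f(y)\big(F(y-1)-F(y)\big)\,dy .
\]
As $\E f'(Y)=-\int fp'$, identity~\eqref{eq:ibp} holds if we define $\chi$ by
\[
\chi(y)p(y)=F(y)-F(y-1)-p'(y).
\]

\emph{The choice of $F$.} The equation $F(y)-F(y-1)=p'(y)$ has the two solutions
\[
F_-(y)=\sum_{k\ge0}p'(y-k),\qquad F_+(y)=-\sum_{k\ge1}p'(y+k).
\]
The first decays on the left and the second on the right. We take $F=F_-$ on $(-\infty,0]$ and $F=F_+$ on $(0,\infty)$. Their difference is $F_--F_+=\vartheta'$, where by Poisson summation
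\[
\vartheta(y)=\sum_{k\in\mathbb Z}\varphi_s(y+k)=1+2\sum_{k\ge1}e^{-2\pi^2k^2s^2}\cos(2\pi ky).
\]
Hence $\chi=-\vartheta'/p$ on $(0,1]$, and $\chi=0$ elsewhere. For $s\ge1/2$ we have $|\vartheta'|\le1.001\cdot4\pi e^{-2\pi^2s^2}$. On $(0,1]$ we have $p\ge\varphi_s(1)$. Since $1.001\cdot4\pi\sqrt{2\pi}<32$, this gives $|\chi|\le\omega(s)$.

\emph{A formula for $\psi$.} Substituting for $p$ and using that $\varphi_s'$ is odd, we find on both half-lines that
\[
F(y)=(\tfrac12-q)\varphi_s'(y)+G(|y|),\qquad G(y)=-\tfrac12\varphi_s'(y)-\sum_{k\ge1}\varphi_s'(y+k).
\]
Here $G(y)$ is the trapezoid rule for $-\int_y^\infty\varphi_s'=\varphi_s(y)$. Let $w(t)=\frac12\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. Then $0\le w\le1/8$, and $|w'|\le1/2$ off the integers. Two integrations by parts on each unit interval give
\[
G(y)=\varphi_s(y)-\int_0^\infty w(t)\,\varphi_s'''(y+t)\,dt .
\]
Therefore $\psi(x)=1-(\frac12-q)x/s+r(|x|)$, where for $x\ge0$
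\begin{align}
r(x)&=\frac1{s^2\varphi(x)}\int_x^\infty w\big(s(y-x)\big)\,(y^3-3y)\varphi(y)\,dy\label{eq:r1}\\
&=\frac1{s\,\varphi(x)}\int_x^\infty w'\big(s(y-x)\big)\,(y^2-1)\varphi(y)\,dy.\label{eq:r2}
\end{align}

\emph{The second moment.} The derivative of $(y^2-1)\varphi(y)$ is $-(y^3-3y)\varphi(y)$. For $x\ge\sqrt3$, formula~\eqref{eq:r1} thus gives $0\le r(x)\le(x^2-1)/(8s^2)$. For $x<\sqrt3$, the positive and negative parts of $(y^3-3y)\varphi(y)/\varphi(x)$ have integrals over $[x,\infty)$ equal to $2e^{(x^2-3)/2}$ and $2e^{(x^2-3)/2}+1-x^2$. Both are at most $2$. So $|r(x)|\le\max(2,x^2-1)/(8s^2)$ for all $x\geq 0$, and
\[
\E\,r(|\xi|)^2\le\frac{4+\E(\xi^2-1)^2}{64s^4}=\frac6{64s^4}.
\]
Integrating $G$ term by term gives $1+\E\,r(|\xi|)=2\int_0^\infty G=\vartheta(0)$. For $s\ge1/2$ it follows that $\E\,r(|\xi|)\le2.001e^{-2\pi^2s^2}\le0.001/s^4$. The odd and even parts of $\psi$ are orthogonal, so
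\[
\E\psi(\xi)^2\le1+\frac1{4s^2}+\frac{0.002+6/64}{s^4}\le1+\frac1{4s^2}+\frac1{10s^4}.
\]

\emph{The growth.} The integral $\int_x^\infty|y^2-1|\varphi(y)\,dy$ equals $x\varphi(x)$ for $x\ge1$, and is at most $2\varphi(1)\le2\varphi(x)$ for $0\le x<1$. By~\eqref{eq:r2}, $|r(x)|\le(x+2)/(2s)$. Hence $|\psi(x)|\le1+(|x|+1)/s\le3+2|x|$.
\end{proof}

\subsection{Combining the Records}

We use Rosenthal's inequality in the following form~\cite{JSZ85}. For independent centered $U_i$ and $m\ge2$,
\[
\E\Big|\sum_iU_i\Big|^m\le(Km)^m\Big[\Big(\sum_i\E U_i^2\Big)^{m/2}+\sum_i\E|U_i|^m\Big].
\]

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Discard any $g_i$ that is zero. Put $u=\Gamma^{-1}g$ and $a_i=\ip u{g_i}$, so that
\begin{equation}\label{eq:split}
g=\sigma^2u+v\sum_ia_ig_i,\qquad h=\sigma^2|u|^2+v\sum_ia_i^2 .
\end{equation}
Let $\ell=\ip u{X-\E X}$. Then $\E\ell^2=h$, and integration by parts gives $\E S\ell=\ip ug=h$. Thus
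\begin{equation}\label{eq:cr}
\E S^2=h+\E(S-\ell)^2\ge h .
\end{equation}

For the upper bounds, let $s_i=\sigma/|g_i|\ge\sigma$ and $\xi_i=\ip Z{g_i}/|g_i|$. The vector $X-(b_i+s_i\xi_i)g_i$ is independent of $(b_i,\xi_i)$. Conditioning on it and applying Lemma~\ref{lem:one}, we get for $f\in C_c^\infty(\R^d)$ that
\[
\E\ip{g_i}{\nabla f(X)}=\E\Big[f(X)\Big(\frac{b_i-q}v\,\psi_i+\chi_i\Big)\Big].
\]
Here $\psi_i$ is a function of $Z$ alone. The bounds of the lemma are nonincreasing in $s\ge1/2$, so they hold for $\psi_i$ and $\chi_i$ with $\sigma$ in place of $s_i$. Gaussian integration by parts gives $\E\ip u{\nabla f(X)}=\E[f(X)\ip uZ]/\sigma$. By~\eqref{eq:split}, we conclude that $\E\ip g{\nabla f(X)}=\E[f(X)W]$ for
\[
W=\sigma\ip uZ+\sum_ia_i(b_i-q)\psi_i+v\sum_ia_i\chi_i=:W_1+W_2+W_3 .
\]
The score $S$ satisfies the same identity for all $f$ and is a function of $X$. So $S=\E[W\mid X]$, and $\|S\|_m\le\|W\|_m$ for every $m\ge1$.

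Given $Z$, the term $W_1$ is constant, and the summands of $W_2$ are independent and centered. Therefore
\[
\E(W_1+W_2)^2=\sigma^2|u|^2+v\sum_ia_i^2\,\E\psi_i^2\le\Big(1+\frac1{4\sigma^2}+\frac1{10\sigma^4}\Big)h .
\]
By Cauchy--Schwarz, $|W_3|\le\omega(\sigma)\,v\sum_i|a_i|\le\omega(\sigma)\sqrt{Bh}$. Adding the two bounds proves $\|S\|_2\le\kappa\sqrt h$.

For $m\ge2$ we have $\|W_1\|_m\le\sqrt{mh}$ and $\|W_3\|_m\le\kappa\sqrt h$. Apply Rosenthal's inequality to $W_2$ given $Z$, using $\E|b_i-q|^m\le v$, and then average over $Z$ using Minkowski's inequality. This gives
\[
\E|W_2|^m\le(Km)^m\max_i\|\psi_i\|_m^m\Big[\Big(v\sum_ia_i^2\Big)^{m/2}+v\sum_i|a_i|^m\Big].
\]
Now $\|\psi_i\|_m\le K\sqrt m$, $v\sum_ia_i^2\le h$, and $|a_i|\le|u|\le\sqrt h/\sigma\le2\sqrt h$. Hence $\|W_2\|_m\le Km^{3/2}\sqrt h$.
\end{proof}

\subsection{From Scores to Likelihood Ratios}

The score describes an infinitesimal translation, while a record translates the update by a whole gradient. The higher moments in Theorem~\ref{thm:fisher} let us pass from one to the other.

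\begin{lemma}\label{lem:lr}
In the setting of Theorem~\ref{thm:fisher}, let $|g|\le1$, $L(x)=\rho(x-g)/\rho(x)$ and $\ell(x)=g^\top\Gamma^{-1}(x-\E X)$. With expectations taken under the law of $X$:
\begin{enumerate}
\item[(i)] $\E|L-1|^3\le K\kappa^3h^{3/2}$.
\item[(ii)] $\E(L-1)^2=h+\E(L-1-\ell)^2\le\kappa^2h+K\kappa^3h^{3/2}$.
\item[(iii)] For $m\ge1$, the event $|\ln L|>K\kappa m^{3/2}\sqrt h$ has probability at most $e^{-m}$ under the law of $X$, and also under the law of $X+g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $g\ne0$. The derivative of $\rho^{1/m}$ in direction $g$ has norm $\|S\|_m/m$ in $L^m(dx)$. Integrating it along the segment from $x$ to $x-g$ and using Minkowski's inequality, we obtain
\begin{equation}\label{eq:root}
\|L(X)^{1/m}-1\|_m=\|L(X+g)^{-1/m}-1\|_m\le\|S\|_m/m .
\end{equation}
Indeed, both norms on the left equal the $L^m(dx)$ norm of $\rho(\cdot-g)^{1/m}-\rho^{1/m}$. Using the Gaussian noise alone, we also have
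\[
S=\E\big[\ip gZ/\sigma\mid X\big],\qquad L(X)=\E\big[e^{\ip gZ/\sigma-|g|^2/(2\sigma^2)}\mid X\big].
\]
By Jensen's inequality, $\|S\|_m\le2\sqrt m$ and $\E L^6\le e^{15/\sigma^2}\le K$.

For (i), note that $|L-1|\le6|L^{1/6}-1|\max(1,L)$. H\"older's inequality and~\eqref{eq:root} give $\|L-1\|_3\le K\|S\|_6\le K\kappa\sqrt h$.

The equality in (ii) follows from $\E\ell^2=h$ and $\E(L-1)\ell=\E\ell(X+g)-\E\ell(X)=h$. For the inequality, write
\[
(L-1)^2=4(\sqrt L-1)^2+(\sqrt L-1)^3(\sqrt L+3)\le4(\sqrt L-1)^2+3|L-1|^3 .
\]
By~\eqref{eq:root} with $m=2$, the first term has mean at most $\E S^2\le\kappa^2h$. Part (i) bounds the second.

For (iii) we may assume $m\ge120$, at the cost of enlarging $K$. Then $e\|S\|_m/m\le2e/\sqrt m\le1/2$. By Markov's inequality, each of the two variables in~\eqref{eq:root} is at most $e\|S\|_m/m$ in absolute value, except with probability $e^{-m}$. Since $|\ln y|\le2|y-1|$ for $|y-1|\le1/2$, we then have $|\ln L|\le2e\|S\|_m$, and Theorem~\ref{thm:fisher} applies.
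\end{proof}

\subsection{Composing the Steps}

We use three standard facts.
\begin{itemize}
\item Martingale differences satisfy $\E|\sum_tU_t|^{3/2}\le2\sum_t\E|U_t|^{3/2}$~\cite{BE65}.
\item If, in an array of martingale differences, the sum of the conditional variances tends to a constant $\mu^2$ and the sum of the conditional absolute third moments tends to $0$, both in probability, then the row sums converge in law to $\N(0,\mu^2)$~\cite[Chapter 3]{HH80}.
\item If $\ln(dQ/dP)$ converges in law to $\N(-\mu^2/2,\mu^2)$ under $P$, then it converges to $\N(\mu^2/2,\mu^2)$ under $Q$, and events of vanishing $P$-probability have vanishing $Q$-probability. These are Le Cam's lemmas~\cite[Chapter 6]{Vaa98}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the history, let $\rho_t$ be the density of $X_t$ under $P$. Under $Q$ its density is $(1-q)\rho_t+q\rho_t(\cdot-g_t)$. Hence
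\[
\Lambda:=\ln\frac{dQ}{dP}=\sum_t\ln(1+x_t),\qquad x_t=q\Big(\frac{\rho_t(X_t-g_t)}{\rho_t(X_t)}-1\Big)\ge-\frac12 .
\]
Let $\E_t$ denote expectation over $X_t\sim\rho_t$ with the history fixed. Lemma~\ref{lem:lr} gives
\begin{equation}\label{eq:mom}
\E_tx_t=0,\qquad q^2h_t\le\E_tx_t^2\le q^2h_t\big(\kappa^2+K\kappa^3\sqrt{h_t}\big),\qquad\E_t|x_t|^3\le K\kappa^3q^3h_t^{3/2}.
\end{equation}

\emph{Part (a).} By the chain rule, $\KL(Q\|P)=\E_Q\sum_t\E_tk(x_t)$, where $k(x)=(1+x)\ln(1+x)-x$. Since $k''(x)=1/(1+x)$, for $x\ge-1/2$ we have
\[
\frac{x^2}{2(1+|x|)}\le k(x)\le\frac{x^2}2+|x|^3 .
\]
The upper bound in (a) follows from~\eqref{eq:mom}. So does the lower bound, because Cauchy--Schwarz gives, when $h_t>0$,
\[
\E_t\frac{x_t^2}{1+|x_t|}\ge\frac{\E_tx_t^2}{1+\E_t|x_t|^3/\E_tx_t^2}.
\]

\emph{Part (b).} Let $\mathcal G$ be the event that $V\le\mu^2$, $\max_th_t\le h_*$ and $\max_t|x_t|\le\beta$. Apply Lemma~\ref{lem:lr}(iii) with $m=\ln(eT/\delta)$ at each step with $h_t\le h_*$. A union bound shows that $\mathcal G$ has probability at least $1-2\delta$ under both laws.

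Put $c=\frac12\lambda(\lambda+1)e^{2\beta(\lambda+2)}$. We claim that for $a\in\{1+\lambda,-\lambda\}$ and $x\ge-1/2$,
\[
(1+x)^a\,\ind\{|x|\le\beta\}\le1+ax+cx^2 .
\]
For $|x|\le\beta$ this is Taylor's theorem, as $a(a-1)=\lambda(\lambda+1)$ and $|a-2|\le\lambda+2$. For other $x$ we need the right side to be nonnegative. If $1<a<2$, this holds because $1+ax\ge0$. Otherwise the discriminant satisfies $a^2-4c\le a(2-a)\le0$.

By the claim, the partial products of $(1+x_t)^a\,\ind\{|x_t|\le\beta\}\,e^{-c\,\E_tx_t^2}$ form a nonnegative supermartingale under $P$. On $\mathcal G$ we have $\sum_t\E_tx_t^2\le\nu^2$, so $\E_P[e^{a\Lambda}\ind_{\mathcal G}]\le e^{c\nu^2}$. The two choices of $a$ give
\[
Q(\Lambda>\eps,\ \mathcal G)\le e^{c\nu^2-\lambda\eps}=\delta,\qquad P(\Lambda<-\eps,\ \mathcal G)\le e^{c\nu^2-\lambda\eps}=\delta .
\]
Thus $Q(\Lambda>\eps)$ and $P(\Lambda<-\eps)$ are at most $3\delta$, which implies (b).

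\emph{Part (c).} Since $\kappa\to1$, we have $\sigma\to\infty$ and $\Delta:=\kappa^2-1+K\kappa^3/\sigma\to0$. By~\eqref{eq:mom} and Lemma~\ref{lem:lr}(ii), each of
\[
\E_t(x_t-q\ell_t)^2,\qquad\E_tx_t^2-q^2h_t,\qquad\E_t|x_t|^3
\]
lies between $0$ and $\Delta q^2h_t$. Fix $A>0$, and stop all sums just before the first $t$ with $q^2\sum_{j\le t}h_j>A$. This preserves martingale differences, since $h_t$ is determined by the history. Under $P$ the stopped sums satisfy
\[
\E\Big(\sum_t(x_t-q\ell_t)\Big)^2\le\Delta A,\qquad\E\sum_t|x_t|^3\le\Delta A,\qquad\E\Big|\sum_t(x_t^2-\E_tx_t^2)\Big|^{3/2}\le K\Delta A .
\]
Stopping occurs only if $V>A$, and $V$ is bounded in probability. So the full sums satisfy
\[
\sum_tx_t=M+o_P(1),\qquad\sum_tx_t^2=V+o_P(1),\qquad\sum_t|x_t|^3=o_P(1).
\]
As $|\ln(1+x)-x+x^2/2|\le K|x|^3$ for $x\ge-1/2$, we get $\Lambda=M-V/2+o_P(1)$.

If $V\to\mu^2$, the martingale central limit theorem applies to $\sum_tx_t$. So $\Lambda$ converges to $\N(-\mu^2/2,\mu^2)$ under $P$ and to $\N(\mu^2/2,\mu^2)$ under $Q$, and $\Lambda-M\to-\mu^2/2$ in probability under both. The Neyman--Pearson lemma completes the proof.
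\end{proof}

\section{Attacks and Discussion}

\subsection{The Noise Threshold}

Table~\ref{tab:kappa} evaluates $\kappa$ at the positive noise multipliers used for Fashion-MNIST in~\cite{JUO20}. The term $\omega(\sigma)\sqrt B$ contributes less than $0.03$ in each case. It cannot be removed, however, and its exponent $2\pi^2$ is the right one.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
\hline
$\sigma$&0.73&1.01&1.55&2.68&5.02\\
\hline
$\kappa(\sigma,250)$&1.38&1.16&1.06&1.02&1.01\\
\hline
\end{tabular}
\caption{The constant of Theorem~\ref{thm:fisher} at batch size $250$, rounded up.}\label{tab:kappa}
\end{table}

\begin{theorem}\label{thm:threshold}
Fix $\zeta\in(0,1)$ and let $B\to\infty$. If $\sigma\ge(1+\zeta)\sqrt{\ln B}/(2\pi)$, then $\kappa\to1$. If $0<\sigma\le(1-\zeta)\sqrt{\ln B}/(2\pi)$, there are one-dimensional instances with linear losses, and a choice of $T$, for which $V\to0$ while the total variation distance between $P$ and $Q$ tends to $1$.
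\end{theorem}

The attack ignores the integer part of each update, which is where the other records contribute.

\begin{proof}
In the first case $\sigma\to\infty$, and since $\omega$ is decreasing, $\omega(\sigma)\sqrt B\le K\sqrt{\ln B}\,B^{(1-(1+\zeta)^2)/2}\to0$.

In the second case let $g_{t,i}=1$ and $g_t=1/2$ at every step, and let $T=\lceil B^{1-\zeta}/q^2\rceil$. Then $h_t\le1/(4nv)\le1/(2B)$, so $V\to0$. Consider $R=\sum_t\cos(2\pi X_t)$. Its terms are independent, so its variance is at most $T$ under both laws. Its mean is $Te^{-2\pi^2\sigma^2}$ under $P$ and $(1-2q)Te^{-2\pi^2\sigma^2}$ under $Q$. The squared difference of the means, divided by $T$, is
\[
4q^2Te^{-4\pi^2\sigma^2}\ge4B^{(1-\zeta)-(1-\zeta)^2}\to\infty .
\]
By Chebyshev's inequality, thresholding $R$ midway between the means has vanishing error.
\end{proof}

\subsection{Canaries and Ordinary Records}

Let $\lambda_{t,1},\dots,\lambda_{t,d}$ be the eigenvalues of the minibatch covariance $v\sum_ig_{t,i}g_{t,i}^\top$. They sum to at most $B$. Define the effective dimension
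\[
d_t=\sum_j\frac{\lambda_{t,j}}{\lambda_{t,j}+\sigma^2}\le\min(d,B/\sigma^2).
\]

\begin{corollary}\label{cor:records}
Suppose that $\sigma\ge1/2$ and $\kappa\le2$.
\begin{enumerate}
\item[(a)] Let $P_{-i}$ be the law of the transcript when record $i$ is removed from $D$. Then
\[
\frac1n\sum_{i=1}^n\KL(P\|P_{-i})=\Theta\Big(\frac qn\,\E_P\sum_td_t\Big)=O\Big(\frac{qTd}n\Big).
\]
If $\kappa\to1$, the left side is $(1+o(1))\frac q{2(1-q)n}\E_P\sum_td_t$.
\item[(b)] Among all $|g_t|\le1$, the leverage $h_t$ is maximized by a unit eigenvector of least variance. For a canary with this gradient at every step,
\[
\frac{q^2T}{\sigma^2+B/d}\le V\le\frac{q^2T}{\sigma^2}.
\]
In particular, $\KL(Q\|P)=\Theta(q^2T/\sigma^2)$ if $d\ge B/\sigma^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main}(a) with record $i$ as the target and the remaining records as the dataset. The expectation there is over training on $D$, for every $i$. The leverage is $h_{t,i}=g_{t,i}^\top(\Gamma_t-vg_{t,i}g_{t,i}^\top)^{-1}g_{t,i}$. By the Sherman--Morrison formula,
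\[
h_{t,i}=(1+vh_{t,i})\,g_{t,i}^\top\Gamma_t^{-1}g_{t,i},\qquad0\le vh_{t,i}\le\frac1{4\sigma^2}.
\]
It remains to note that $v\sum_ig_{t,i}^\top\Gamma_t^{-1}g_{t,i}=\mathrm{tr}(I-\sigma^2\Gamma_t^{-1})=d_t$.

For (b), the maximum of $h_t$ is $1/(\sigma^2+\min_j\lambda_{t,j})$, and $\min_j\lambda_{t,j}\le B/d$.
\end{proof}

Part (b), with Lemma~\ref{lem:lr}(ii), justifies the least-variance rule of~\cite{JUO20} in gradient space. At each step, no other gradient produces a $\chi^2$-divergence that is larger by more than a factor $\kappa^2+K\kappa^3/\sigma$. When $d\ge B/\sigma^2$, the corollary also says how far such a canary overstates the KL leakage of an average record. The ratio is $\Theta(B/(\sigma^2\bar d))$, where $\bar d=\frac1T\E_P\sum_td_t$. A single run on $D$ gives an unbiased estimate of $\bar d$, and of the expected total leverage of every record.

\subsection{The Final Model}

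We now release only $\theta_T$. Suppose that the losses are linear, so the clipped gradients $g,g_1,\dots,g_n$ do not change during training. Let $\theta_0\sim\N(0,s_0^2I)$ be secret, and let $\theta_t=\theta_{t-1}-\gamma X_t$. With learning rate $\eta$ and clipping norm $C$, the step is $\gamma=\eta C/B$, taken to be the same for both datasets. Define
\[
\tau^2=T\sigma^2+\Big(\frac{s_0B}{\eta C}\Big)^2,\qquad H=g^\top\Big(\tau^2I+Tv\sum_ig_ig_i^\top\Big)^{-1}g .
\]

\begin{theorem}\label{thm:final}
Take any sequence of such instances with $\tau\ge1/2$ and $\kappa(\tau,TB)\to1$. Any $\sigma\ge0$ is allowed. For each $\alpha\in(0,1)$, the optimal power at level $\alpha$ of a test that sees only $\theta_T$ is
\[
\E\,\Phi\big(\Phi^{-1}(\alpha)+N\sqrt H\big)+o(1),\qquad N\sim\mathrm{Binomial}(T,q).
\]
\end{theorem}

The proof is in Appendix~\ref{app:final}. Setting $s_0=0$, $g_i=0$ and $|g|=1$ gives the worst-case curve of~\cite{SNG25}. In general, added noise, initialization and minibatch noise enter through one covariance matrix. Once $s_0B/(\eta C)$ is much larger than $\sigma\sqrt T$, the leakage depends on $s_0/C$ and hardly at all on $\sigma$. The Fashion-MNIST experiments of~\cite{JUO20} show the same pattern, although their networks are outside the scope of the theorem.

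\section{Conclusion and Future Directions}

Above a low noise threshold, the random sampling of other records protects a target as Gaussian noise of the same covariance would, even against an attacker who knows those records. For the sequence of updates, this gives upper bounds on leakage together with an attack that asymptotically matches them, on any dataset. Several questions remain:
\begin{itemize}
\item Can Theorem~\ref{thm:fisher} be turned into a numerical accountant that is nearly tight at $\sigma\approx1$? The constant $K$ in our proof is too large for this.
\item Does Theorem~\ref{thm:final} extend to nonlinear training, with the covariances propagated through the Jacobians of the updates?
\item What replaces the leverage formula for fixed-size or shuffled batches, where the sampling bits are dependent?
\end{itemize}

\appendix
\section{Analysis of the Final Model}\label{app:final}

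\begin{proof}[Proof of Theorem~\ref{thm:final}]
The claim is trivial when $g=0$, so assume $H>0$. The vector $-\theta_T/\gamma$ has the law of $Y$ on $D$ and of $Y+Ng$ on $D\cup\{z\}$, where
\[
Y=\sum_{t,i}b_{t,i}\,g_i+\tau Z
\]
and $N$ is independent of $Y$. Theorem~\ref{thm:fisher} applies to $Y$, with $nT$ vectors and noise multiplier $\tau$. Let $S$ be the score of $Y$ in direction $g$, let $u=\mathrm{Cov}(Y)^{-1}g$, and let $\ell(y)=\ip u{y-\E Y}$.

The variable $\ell(Y)/\sqrt H$ has variance $1$. It is the sum of a Gaussian term and independent centered terms bounded by $|u|/\sqrt H\le1/\tau\to0$. By Lindeberg's theorem it converges in law to $\N(0,1)$, and the distribution functions converge uniformly. Since $\ell(Y+Ng)=\ell(Y)+NH$, thresholding $\ell$ attains the claimed power.

For the converse,~\eqref{eq:cr} gives $\E(S-\ell(Y))^2\le(\kappa(\tau,TB)^2-1)H$. So $S/\sqrt H$ also converges in law to $\N(0,1)$, with bounded second moment. It can therefore be coupled with a standard normal $\xi$ so that $\Delta:=\E|S/\sqrt H-\xi|\to0$.

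Let $f$ be a test of level $\alpha$ that is not almost everywhere zero. Put $p(t)=\E f(Y+tg)\in(0,1)$ and $y(t)=\Phi^{-1}(p(t))$. Among variables $U\in[0,1]$ with mean $p(t)$, the value of $\E U\xi$ is largest for the indicator of an upper tail of $\xi$, where it equals $\varphi(y(t))$. Hence
\[
p'(t)=\E[f(Y+tg)\,S]\le\sqrt H\,\big(\varphi(y(t))+\Delta\big).
\]
Fix $A>|\Phi^{-1}(\alpha)|$. Whenever $|y(t)|\le A$, we have $y'(t)\le\sqrt H(1+\Delta/\varphi(A))$. Since $y(0)\le\Phi^{-1}(\alpha)$, it follows for all $t\ge0$ that
\[
\min(y(t),A)\le\Phi^{-1}(\alpha)+t\sqrt H\,\big(1+\Delta/\varphi(A)\big).
\]
For fixed $a$, we have $\sup_{x\ge0}|\Phi(a+cx)-\Phi(a+x)|\to0$ as $c\to1$. Therefore
\[
p(t)\le\Phi\big(\Phi^{-1}(\alpha)+t\sqrt H\big)+1-\Phi(A)+o(1),
\]
uniformly in $t\ge0$ and in $f$. Averaging over $t=N$ and then letting $A\to\infty$ completes the proof.
\end{proof}

\end{document}
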